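# Sums and Products in Strategyproof Pareto-Stable College Admissions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study college admissions when students may be indifferent between colleges and each college has positive additive utilities. The strategyproof Pareto-stable mechanism of Domaniç, Lam, and Plaxton resolves indifferences by adding the utilities of different colleges, so its outcome depends on their units. We ask what can replace the sum. We show that the product of the utilities of the matched pairs can: it gives a mechanism that is independent of units, strategyproof for the students, and Pareto-stable for the original additive preferences. We then prove a converse for deterministic strategyproof Pareto-stable mechanisms that satisfy a weak consistency condition and give no college absolute precedence over another. With at least three colleges, every such mechanism uses either a weighted sum or a product of shifted utilities on all generic oversubscribed instances. If the mechanism is also independent of units, two colleges suffice and only the plain product remains.

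## 1 Introduction

When preferences are strict, the deferred acceptance (DA) algorithm of Gale and Shapley [10] yields a stable mechanism that is strategyproof for the students [6, 18]. Alcalde and Barberà [2] showed that it is the only such mechanism. Throughout this paper, strategyproofness refers to the students.

With indifferences, a weakly stable matching can be Pareto-dominated. Sotomayor [19] therefore advocates *Pareto-stability*, which requires weak stability together with Pareto-optimality for the two sides jointly. Erdil and Ergin [8] compute such matchings in polynomial time. Domaniç, Lam, and Plaxton [4] give a strategyproof Pareto-stable mechanism, which they later prove group strategyproof [5]. In their mechanism, students reveal one tier of preference at a time, and a maximum-weight matching determines who is rejected. Igarashi et al. [12] instead let the colleges choose in round-robin order. Kawase and Sato [13] handle gross substitutes preferences. Their algorithm uses a serial dictatorship among the colleges, and their analysis also covers weighted sums of the colleges' valuations. To our knowledge, no counterpart of the uniqueness theorem is known for these mechanisms.

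For colleges with additive utilities, the mechanism of [4, Section 5.2] takes the utilities themselves as the weights. Thus a college that multiplies its utilities by a thousand, without changing its preferences, gains an advantage in attracting indifferent students. This raises the question that we address. Must the utilities be added, and what else can be done with them?

If every college has one seat, any increasing transformation of the utilities will do. With larger capacities this is false; for example, squaring the utilities destroys Pareto-optimality (Appendix A). Our first result is that taking logarithms does not. More generally, if college $q$ values a student at $x$, one may use the *score* $\log(x+r_q)$, suitably normalized, for any constants $r_q\ge 0$. The resulting objective is a product over matched pairs, and is not a function of the colleges' total utilities, so Pareto-optimality is not automatic. Taking every $r_q=0$ gives a mechanism that does not depend on units. We call it the *Nash mechanism*.

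Our main result is that, under two further conditions, linear and logarithmic scores are the only possibilities. The first condition is *consistency*: if some students leave and take their seats with them, then the outcome for the others either stays the same or Pareto-improves for them. Ordinary DA has this property, although its outcome need not stay the same [9]. The second condition, which we call *Archimedean*, says that no college has absolute precedence over another in the contest for an indifferent student. We prove that with at least three colleges, every deterministic strategyproof Pareto-stable mechanism satisfying these conditions agrees with a fixed linear or logarithmic mechanism on all *generic oversubscribed* instances. Genericity excludes a null set of utility profiles and does not restrict the students' indifferences. Oversubscription holds, for example, if all colleges are acceptable and students outnumber seats. We assume no anonymity, continuity, or symmetry among the colleges.

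Kojima and Manea [14] and Ehlers and Klaus [7] axiomatize DA for students with strict preferences, where the question of comparing colleges does not arise. Our theorem is closer in form to that of Roberts [17], in which three alternatives force affine maximization, and to Nash's characterization of the product in bargaining [16]. Lensberg [15] uses consistency to derive additively separable objectives in bargaining. Here the summands themselves are determined, because a college can trade several students at once. Pareto-optimality produces an exchange rate between any two colleges at any admission cutoffs. With three colleges, consistency makes these rates satisfy a functional equation of Gołąb–Schinzel type [11].

Section 2 defines the model and recalls what we need from [4]. Section 3 presents the linear and logarithmic mechanisms (Theorem 1). Section 4 constructs and determines the exchange rates. Section 5 proves the characterization (Theorem 2), and shows that the logarithmic case disappears once a college may have two departments (Theorem 3). Appendix A shows that our four conditions are logically independent.

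## 2 College Admissions with Additive Utilities

Fix a finite set $Q$ of at least two colleges. A *student* $p$ consists of a name (a positive integer), a weak order $\succeq_p$ on $Q\cup\{\varnothing\}$, and a real utility $\psi_q(p)>0$ for each college $q$. As in [8], no college is tied with the option $\varnothing$ of being unmatched. A college $q$ is *acceptable* to $p$ if $q\succ_p\varnothing$, and a *tier* of $p$ is an indifference class of acceptable colleges. An *instance* consists of a finite set $P$ of students with distinct names and an integer capacity $c_q\ge 0$ for each college.

A *matching* is a map $\mu\colon P\to Q\cup\{\varnothing\}$ that respects the capacities. It is *full* if every seat is occupied. The utility of college $q$ is the sum of $\psi_q(p)$ over its students. A matching is *weakly stable* if students are assigned only to acceptable colleges and there is no pair $(p,q)$ such that $q\succ_p\mu(p)$ and $q$ has either a vacancy or a student $p'$ with $\psi_q(p')<\psi_q(p)$. It is *Pareto-stable* if, in addition, no matching is weakly better for all students and colleges and strictly better for one of them. We say that $\mu'$ *improves on* $\mu$ if every student weakly prefers $\mu'$ and some student strictly prefers it.

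A *mechanism* $\varphi$ assigns a matching to every instance. It is *Pareto-stable* if all of its outputs are. It is *strategyproof* if no student can obtain a preferred outcome by changing his reported weak order. It is *scale-invariant* if multiplying any $\psi_q$ by a positive constant never changes the output.

Let $\mu=\varphi(I)$ and $R\subseteq P$. The *reduction of $I$ to $R$* is obtained by deleting the students outside $R$ together with the seats that they occupy in $\mu$. We say that $\varphi$ is *consistent* if its output on every such reduction equals or improves on the restriction of $\mu$ to $R$.

Let $a$ and $b$ be distinct colleges. An *$ab$-student* $t$ is one whose only tier is $\{a,b\}$, and his *point* is $(\psi_a(t),\psi_b(t))$. An *$a$-filler of value $\alpha$* is a student $u$ whose only tier is $\{a\}$, with $\psi_a(u)=\alpha$. A *gadget* $(t,u,v)$ *with cutoffs* $(\alpha,\beta)$ is an instance consisting of an $ab$-student $t$, an $a$-filler $u$ of value $\alpha$, a $b$-filler $v$ of value $\beta$, one seat at each of $a$ and $b$, and no other seats. A weakly stable matching of a gadget is full.

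We say that $\varphi$ is *Archimedean* if, for all distinct $a,b$ and all $\alpha,\beta,x>0$, some $ab$-student $t$ with $\psi_a(t)=x$ gets $b$ in some gadget with cutoffs $(\alpha,\beta)$. Informally, a large enough gain for $b$ can outweigh a given gain for $a$.

### 2.1 The Iterated Auction

We now recall the algorithm of [4]. It takes positive weights $w(p,q)$ that do not depend on the students' preferences and that order the students at each college $q$ as $\psi_q$ does.

A *bidder* is a student together with one of his tiers. An *assignment* of a set $U$ of bidders matches some of them to colleges in their tiers, subject to the capacities. Two bidders of one student may both be matched. Since the tiers of a student are disjoint, an assignment may be identified with a subset of $P\times Q$. An *MWM* is an assignment of maximum weight. It is *greedy* if it has maximum cardinality among MWMs and, subject to this, maximizes the sum of the names of the matched bidders.

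The algorithm starts with $U$ empty. While some student has an unrevealed tier and has no bidder matched in a greedy MWM of $U$, it adds the bidder for his best unrevealed tier to $U$. It then outputs the matching $\mu$ given by a greedy MWM of $U$. If there are several, we take the lexicographically least vector $(\mu(p))_{p\in P}$, listing students by name and using a fixed order on the colleges. The version in [4] splits colleges into seats and gives each student a private dummy item, neither of which affects the outcome. We use the following facts.

- **(F1)** A bidder in $U$ that is unmatched in every greedy MWM of $U$ is unmatched in every greedy MWM of any superset of $U$ [4, Lemma 4].
- **(F2)** At every stage, all greedy MWMs match the same bidders, and each of these is the latest bidder revealed by its student. The final set $U$ does not depend on the order of execution [4, Lemmas 12–14].
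- **(F3)** The output is weakly stable and the mechanism is strategyproof [4, Theorem 2].

By (F2) and the stopping rule, the final set $U$ contains exactly those tiers of each student $p$ that he weakly prefers to $\mu(p)$.

## 3 Linear and Logarithmic Scores

In this section, we define our mechanisms and establish their properties. A *score family* $f=(f_q)_{q\in Q}$ has one of two forms.

- *Linear:* $f_q(x)=x/r_q$, where every $r_q>0$.
- *Logarithmic:* every $r_q\ge0$, with $f_q(x)=\log(1+x/r_q)$ if $r_q>0$ and $f_q(x)=\log x$ if $r_q=0$.

Let $Z=\{q: r_q=0\}$. In the linear case put $h_q(x)=r_q$ and $g(\xi)=\xi$. In the logarithmic case put $h_q(x)=x+r_q$ and $g(\xi)=\log(1+\xi)$. In both cases $g$ is strictly increasing, $g(0)=0$, and
$$f_q(x)-f_q(\theta)=g\!\left(\frac{x-\theta}{h_q(\theta)}\right).\tag{1}$$
This holds for all $x,\theta>0$, and also for $\theta=0$ if $q\notin Z$. What matters is that $g$ depends on neither $q$ nor $\theta$. The *score* of a subset of $P\times Q$ is the sum of $f_q(\psi_q(p))$ over its pairs.

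### 3.1 Algorithm

If $Z$ is empty, we define $\mathrm{DA}_f$ as the iterated auction with weights $w(p,q)=f_q(\psi_q(p))$.

If $Z$ is nonempty, we treat the zero parameters as infinitesimals. For $q\in Z$ use the weights $\log(1+N_q\psi_q(p))$, where $N_q$ is an indeterminate. The weight of an assignment is then the logarithm of a polynomial. We compare two assignments by the sign of the leading coefficient of the difference of their polynomials, in a fixed lexicographic order on monomials. Any finite number of these signs can be realized by real values of the $N_q$ that are large and far enough apart. Hence, on any finite set of instances, $\mathrm{DA}_f$ coincides with a logarithmic mechanism whose parameters are all positive. The *Nash mechanism* is the case $Z=Q$.

In all cases we have the following property.

- **(F4)** If two assignments fill the same number of seats at each college in $Z$ and have different scores, then the one with the higher score has the higher weight.

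This is trivial if $Z$ is empty. Otherwise the two polynomials have the same leading monomial, and its coefficients are the exponentials of the scores.

**Lemma 1.** If $Z$ is empty, then $\mathrm{DA}_f$ is Pareto-stable.

*Proof.* Weak stability is (F3). Let $\mu$ be the output, given by the greedy MWM $M$ of the final set $U$. By linear programming duality, there are numbers $y_u\ge0$ and $\pi_q\ge0$ such that $y_u+\pi_q\ge w(p,q)$ for every bidder $u$ in $U$, with student $p$, and every $q$ in its tier. Equality holds on $M$, and the variables vanish at unmatched bidders and at colleges with vacancies.

Put $\theta_q=f_q^{-1}(\pi_q)\ge 0$. By (1), the dual constraint is equivalent to
$$g^{-1}(y_u)+\frac{\theta_q}{h_q(\theta_q)}\ \ge\ \frac{\psi_q(p)}{h_q(\theta_q)},$$
and one is tight exactly when the other is. We have thus obtained a dual solution for the weights $\tilde w(p,q)=\psi_q(p)/h_q(\theta_q)$ with the same tight constraints and the same zero variables. By complementary slackness, $w$ and $\tilde w$ have the same MWMs.

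Suppose that every student and college weakly prefers $\mu'$ to $\mu$. Then $\mu'$ uses only revealed tiers, so it defines an assignment $M'$ of $U$. The $\tilde w$-weight is a positive combination of the colleges' utilities. Hence $M'$ is an MWM and no college strictly gains. Moreover, $M'$ matches every student that $M$ matches. Since $M$ has maximum cardinality among MWMs, the two match the same students, and so $M'$ is greedy. By (F2) they match the same bidders, so no student strictly gains. ∎

**Lemma 2.** If $w(p,q)$ depends only on $q$ and $\psi_q(p)$, then the iterated auction is consistent.

*Proof.* Let $\mu$, $U$, and $M$ be as above, and consider the reduction to $R$. Let $U_R$ and $M_R$ be the parts of $U$ and $M$ that belong to $R$. Adding $M\setminus M_R$ to an assignment of $U_R$ under the reduced capacities gives an assignment of $U$, and changes the weight, cardinality, and sum of names by constants. Hence the greedy MWMs of $U_R$ are exactly the assignments that extend in this way to greedy MWMs of $U$. In particular, $M_R$ is one of them, and it is the lexicographically least.

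Now run the algorithm on the reduction. While the revealed set is contained in $U_R$, (F1) and (F2) imply that every revealed bidder of $M_R$ is matched. So no student matched by $\mu$ passes his tier in $\mu$ or ends unmatched. All tiers of the other students are in $U_R$. Thus the revealed set never leaves $U_R$, and every student does at least as well as in $\mu$. If nobody does better, then the final set is $U_R$ and the output is $M_R$. ∎

**Theorem 1.** For every score family $f$, the mechanism $\mathrm{DA}_f$ is strategyproof, Pareto-stable, consistent, and Archimedean. The Nash mechanism is also scale-invariant.

*Proof.* If $Z$ is empty, the first three properties follow from (F3) and Lemmas 1 and 2. A violation of any of them involves at most two instances, so they also hold when $Z$ is nonempty.

On a gadget the output is full, so by (F4) it has maximum score among full assignments. Since $f_b$ is unbounded, $t$ gets $b$ when $\psi_b(t)$ is large enough. Finally, if $Z=Q$, then rescaling $\psi_q$ multiplies the coefficient of each monomial by a positive number that depends only on the monomial. This changes no comparison. ∎

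## 4 Exchange Rates

Throughout this section, $\varphi$ is an arbitrary Pareto-stable, consistent, Archimedean mechanism. Strategyproofness is not needed until Section 5. In Section 4.1 we relate gadgets to larger instances. In Section 4.2 we define the exchange rate between two colleges, and in Section 4.3 we determine it.

### 4.1 Gadgets and Paddings

**Lemma 3.** Suppose that $\mu=\varphi(I)$ is full and that every student in $R$ has exactly one tier. Then the output of $\varphi$ on the reduction to $R$ is the restriction of $\mu$.

*Proof.* A matching that improves on the restriction would have to match more students, and the restriction is full. ∎

**Lemma 4.** If an $ab$-student $t$ gets $b$ in some gadget with cutoffs $(\alpha,\beta)$, then he gets $b$ in every gadget containing him whose cutoffs $(\alpha',\beta')$ satisfy $\alpha'>\alpha$ and $\beta'<\beta$.

*Proof.* Let the gadgets be $(t,u,v)$ and $(t,u',v')$. We may assume that the five names are distinct, since we can pass through a gadget with new names and intermediate cutoffs.

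Add $v'$ to the first gadget. By weak stability, the resulting matching is full and leaves $v'$ unmatched. Lemma 3 with $R=\{t,u,v\}$ shows that it sends $t$ to $b$ and $u$ to $a$. Lemma 3 with $R=\{t,u,v'\}$ then shows that $t$ gets $b$ in $(t,u,v')$.

Weak stability gives $\psi_b(t)\ge\beta>\beta'$, so $t$ is matched in $(t,u',v')$. If he got $a$ there, the preceding paragraph with the colleges interchanged would show that he gets $a$ in $(t,u,v')$, a contradiction. ∎

Let $T$ be a finite set of students and let $\theta\in(0,\infty)^Q$. A *padding of $T$ with cutoffs $\theta$* is an instance obtained by giving each college $q$ capacity $|T|+1$ and adding $|T|+2$ new $q$-fillers of value $\theta_q$. Cutoffs that we do not specify are arbitrary.

**Lemma 5.** The output $\mu$ of $\varphi$ on a padding is full and has the following properties for all $p\in T$.

1. If $\mu(p)=q$ then $\psi_q(p)\ge\theta_q$, and if $\psi_q(p)>\theta_q$ then $\mu(p)\succeq_p q$.
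2. If $p$ is a matched $ab$-student, then he gets $\mu(p)$ in some gadget with cutoffs $(\theta_a,\theta_b)$.

*Proof.* Each college has an unmatched filler, so it has no vacancy, so it also has a matched filler. The first claim now follows from weak stability. For the second, apply Lemma 3 to the set consisting of $p$, an unmatched filler of $\mu(p)$, and a matched filler of the other college. ∎

### 4.2 The Exchange Rate of Two Colleges

Fix distinct colleges $a,b$ and positive cutoffs $(\alpha,\beta)$. An $ab$-student with point $(x,y)$ is *live* at $(\alpha,\beta)$ if $x>\alpha$ or $y>\beta$. A live student *favors $b$* if he gets $b$ in some gadget whose cutoffs satisfy $\alpha'<\alpha$ and $\beta'>\beta$. Otherwise he *favors $a$*.

For small $\varepsilon>0$, weak stability ensures that a live student is matched at cutoffs $(\alpha-\varepsilon,\beta+\varepsilon)$. Lemmas 4 and 5 therefore give the following.

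- **(∗)** For all sufficiently small $\varepsilon>0$, a live student gets the college that he favors in every gadget and every padding with cutoffs $(\alpha-\varepsilon,\beta+\varepsilon)$.

In particular, favoring $a$ implies $x\ge\alpha$, and favoring $b$ implies $y>\beta$.

**Lemma 6.** There is a number $s=s_{ab}(\alpha,\beta)\in(0,\infty)$ such that a live student with point $(x,y)$ favors $a$ if $y-\beta<s(x-\alpha)$ and favors $b$ if $y-\beta>s(x-\alpha)$. The function $s_{ab}$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$.

*Proof.* Say that $(x,y)$ is *southeast* of $(x',y')$, and that $(x',y')$ is *northwest* of $(x,y)$, if $x>x'$ and $y<y'$. Let $T_a$ and $T_b$ be nonempty sets of equal size, with all names distinct, whose members favor $a$ and $b$ respectively. Then the average point of $T_b$ is not southeast of the average point of $T_a$. Otherwise, in a padding given by (∗), exchanging the two sets would benefit both colleges and hurt nobody.

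Let $A$ be the set of positive points southeast of the point of some student who favors $a$. Let $B$ be the set of positive points northwest of the point of some student who favors $b$. Both sets are open, and students at their points are live. By the case $|T_a|=|T_b|=1$, every student at a given point of $A$ favors $a$, except possibly those with one particular name. The same holds for $B$ and $b$.

Suppose that the convex hulls of $A$ and $B$ meet. Since they are open, some rational convex combination of points of $B$ is southeast of some rational convex combination of points of $A$. Clearing denominators and using new names, we obtain sets $T_a$ and $T_b$ of the kind just excluded.

Hence there is an affine function $L$ that is positive on $A$ and negative on $B$. The set $A$ contains all positive points southeast of $(\alpha,\beta)$, and $B$ contains all those northwest of it. Therefore
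$$L(x,y)=\lambda(x-\alpha)-\lambda'(y-\beta),$$
where $\lambda,\lambda'\ge0$ are not both zero. The point of a student who favors $a$ lies in the closure of $A$, so $L\ge0$ there. Likewise $L\le0$ at the point of a student who favors $b$.

The Archimedean property at cutoffs $(\alpha/2,2\beta)$ gives a student with $x=2\alpha$ who favors $b$ at $(\alpha,\beta)$. Thus $\lambda'>0$. With the colleges interchanged, it gives a student with $y=2\beta$ who gets $a$ in a gadget with cutoffs $(\alpha,\beta)$. By Lemma 4 he favors $a$, and thus $\lambda>0$. We take $s=\lambda/\lambda'$.

Finally, let $\alpha'\le\alpha$ and $\beta'\ge\beta$. By definition, a student who is live at both pairs and favors $b$ at $(\alpha',\beta')$ also favors $b$ at $(\alpha,\beta)$. Considering points $(x,mx)$ with $x$ large gives $s_{ab}(\alpha',\beta')\ge s_{ab}(\alpha,\beta)$. ∎

We call $s_{ab}(\alpha,\beta)$ the *exchange rate*, and we call the line through $(\alpha,\beta)$ with this slope the *dividing line*. The pair $(\alpha,\beta)$ is *regular* if $s_{ab}$ is continuous there. Almost every pair is regular. Indeed, $s_{ab}$ is monotone along each line of slope $-1$, and by Lemma 6 continuity along that line implies continuity in the plane.

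**Lemma 7.** Let $(\alpha,\beta)$ be regular. A live student whose point is off the dividing line gets the college that he favors in every gadget and every padding with cutoffs exactly $(\alpha,\beta)$.

*Proof.* By Lemma 5 it suffices to consider gadgets. If he favors $b$, apply Lemma 4. If he favors $a$, then $x>\alpha$, and by continuity he favors $a$ at $(\alpha+\delta,\beta-\delta)$ for some $\delta>0$. By (∗) he gets $a$ at some cutoffs with $\alpha'>\alpha$ and $\beta'<\beta$. Now apply Lemma 4 with the colleges interchanged. ∎

Lemma 7 lets us transfer utility at the rate $s=s_{ab}(\alpha,\beta)$. Given a real $\delta$, choose $\tau>|\delta|$. Take one student just below the dividing line at $x=\alpha+\tau$, and another just above it at $x=\alpha+\tau+\delta$. In a padding, the first gets $a$ and the second gets $b$. Exchanging them changes the utility of $a$ by $\delta$, and that of $b$ by an amount as close as we like to $-s\delta$. We call these students a *$\delta$-pair*.

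**Lemma 8.** Let $a,b,d$ be distinct colleges. If the three pairs involved are regular, then
$$s_{ab}(\alpha,\beta)\,s_{bd}(\beta,\gamma)\,s_{da}(\gamma,\alpha)=1.$$

*Proof.* Call the three rates $s_1,s_2,s_3$. If their product is not $1$, then the system
$$\delta_1-s_3\delta_3=1,\qquad \delta_2-s_1\delta_1=1,\qquad \delta_3-s_2\delta_2=1$$
has a solution. Take a $\delta_1$-pair for $(a,b)$, a $\delta_2$-pair for $(b,d)$, and a $\delta_3$-pair for $(d,a)$, and pad these six students with cutoffs $\alpha,\beta,\gamma$. Performing all three exchanges gives each of the three colleges a gain close to $1$ and hurts nobody, a contradiction. ∎

**Lemma 9.** Let $z=(\alpha,\beta)$, and let $z'$ be a regular point on the dividing line of $z$, to the right of $z$. Then $s_{ab}(z')=s_{ab}(z)$.

*Proof.* Suppose that $s_{ab}(z')>s_{ab}(z)$. Choose $z''$ directly below $z'$ and so close to it that $s_{ab}(z'')>s_{ab}(z)$. (In the opposite case, choose $z''$ directly above $z'$.) The dividing lines of $z$ and $z''$ then cross to the right of both points.

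Choose two students whose points lie between the lines, near the crossing and on opposite sides of it. They are live at both $z$ and $z''$. At $z$ they favor different colleges, and at $z''$ their choices are reversed. Pad them near $z$ as in (∗), and reduce to these two students. Do the same near $z''$. Both reductions are the same instance, with one seat at each of $a$ and $b$. Lemma 3 assigns it two different outputs, a contradiction. ∎

### 4.3 Determining the Rates

**Lemma 10.** If $|Q|\ge3$, then there is a score family $f$ such that
$$s_{ab}(\alpha,\beta)=h_b(\beta)/h_a(\alpha)\quad\text{for all distinct }a,b\text{ and all }\alpha,\beta>0.\tag{2}$$
If $\varphi$ is scale-invariant, then (2) holds with $f_q=\log$ for every $q$, even when $|Q|=2$.

*Proof.* Suppose first that $\varphi$ is scale-invariant. Rescaling $\psi_a$ and $\psi_b$ gives $s_{ab}(\alpha,\beta)=s\beta/\alpha$, where $s=s_{ab}(1,1)$. So every pair is regular. Lemma 9 with $z=(1,1)$ and $z'=(2,1+s)$ gives $s(1+s)/2=s$. Hence $s=1$, as required.

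Now suppose that $|Q|\ge3$. We proceed in three steps.

*Step 1: Each rate is a ratio.* Fix distinct $a,b,d$. By Lemma 8 and Fubini's theorem, there is a $\gamma$ such that $s_{ab}(\alpha,\beta)=H_b(\beta)/H_a(\alpha)$ for almost all $(\alpha,\beta)$, where
$$H_a(\alpha)=s_{da}(\gamma,\alpha),\qquad H_b(\beta)=1/s_{bd}(\beta,\gamma).$$
These functions are positive and nondecreasing. By changing countably many values, we may make them right-continuous.

Let $\alpha$ and $\beta$ be continuity points of $H_a$ and $H_b$. The formula holds at points arbitrarily close to $(\alpha,\beta)$ on its northwest and southeast. By the monotonicity of $s_{ab}$, the pair $(\alpha,\beta)$ is regular and the formula holds there too.

*Step 2: $H_a$ and $H_b$ are affine with equal slopes.* For such $\alpha$ and $\beta$, the point $(\alpha+\tau H_a(\alpha),\,\beta+\tau H_b(\beta))$ lies on the dividing line. For all but countably many $\tau>0$, its coordinates are again continuity points, and Lemma 9 gives
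$$\frac{H_a(\alpha+\tau H_a(\alpha))}{H_a(\alpha)}=\frac{H_b(\beta+\tau H_b(\beta))}{H_b(\beta)}.$$
By right-continuity this holds for all $\tau>0$. The left side does not involve $\beta$ and the right side does not involve $\alpha$. Hence both equal a nondecreasing function $G(\tau)$ of $\tau$ alone.

If $H_a$ had a jump at $x_0$, then $G$ would have a jump at $(x_0-\alpha)/H_a(\alpha)$ for every continuity point $\alpha<x_0$. This expression is strictly decreasing in $\alpha$, so $G$ would have uncountably many jumps, which is impossible. Thus $H_a$ is continuous, and so is $H_b$. It follows that for $H\in\{H_a,H_b\}$ and all $x,\tau>0$,
$$\frac{H(x+\tau H(x))-H(x)}{\tau H(x)}=\frac{G(\tau)-1}{\tau}.$$
A monotone function is differentiable somewhere, so the right side has a finite limit $\kappa\ge0$ as $\tau\downarrow0$. Both continuous functions therefore have right derivative $\kappa$ everywhere, and so they are affine with slope $\kappa$.

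*Step 3: The pairs fit together.* We now know that all pairs of cutoffs are regular, for all pairs of colleges. Lemma 7 therefore gives $s_{ab}(\alpha,\beta)s_{ba}(\beta,\alpha)=1$. Fix a college $d$. For each $a\ne d$ write $s_{da}(\gamma,\alpha)=h_a(\alpha)/h_d^a(\gamma)$, where $h_a$ and $h^a_d$ are positive affine functions with equal slopes and $h_d^a(1)=1$. For distinct $a,b\neq d$, Lemma 8 gives
$$s_{ab}(\alpha,\beta)=\frac{h_b(\beta)}{h_a(\alpha)}\cdot\frac{h_d^a(\gamma)}{h_d^b(\gamma)}$$
for all $\gamma$. So the functions $h_d^a$ all equal one function $h_d$. Thus (2) holds, and all the $h_q$ have a common slope.

If this slope is zero, then $h_q=r_q>0$, which is the linear case. Otherwise we divide by the slope to get $h_q(x)=x+r_q$. Positivity on $(0,\infty)$ gives $r_q\ge0$, which is the logarithmic case. ∎

## 5 The Characterization

In this section, we pass from exchange rates to instances with arbitrary student preferences. We need two definitions.

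An instance is *$f$-generic* if distinct subsets of $P\times Q$ have distinct scores. This condition involves only the utilities. For a fixed number of students it excludes a set of measure zero, since each forbidden equation determines one utility from the others.

An instance is *oversubscribed* if $P$ is nonempty and, whenever one student is deleted and the capacities are kept, every weakly stable matching is full. It suffices that each college be acceptable to more students than there are seats in the whole market, since a college with a vacancy would then have an unmatched applicant.

Given cutoffs $\theta$, we write $\sigma(p,q)=f_q(\psi_q(p))-f_q(\theta_q)$.

**Lemma 11.** Let $I$ be $f$-generic, and suppose that $\nu=\mathrm{DA}_f(I)$ is full. Then there are cutoffs $\theta\in(0,\infty)^Q$ such that the following hold for every student $p$.

1. If $q\succ_p\nu(p)$, then $\sigma(p,q)<0$.
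2. If $\nu(p)=a\in Q$, then $\sigma(p,a)>0$, and $\sigma(p,a)>\sigma(p,b)$ for every other college $b$ in the same tier.

*Proof.* Let $M$ be the final greedy MWM. Write $F(p,q)=f_q(\psi_q(p))$, $\pi_q=f_q(\theta_q)$, and $\pi_0=0$. Each requirement has the form $\pi_j-\pi_i>\ell$. We represent it by an arc $i\to j$ of length $\ell$ on the vertex set $Q\cup\{0\}$, and associate with it an operation on $M$.

| Condition | Arc | Length | Operation |
|---|---|---|---|
| $q\succ_p\nu(p)$ | $0\to q$ | $F(p,q)$ | match to $q$ the rejected bidder of $p$ containing $q$ |
| $\nu(p)=a$, $b\sim_p a$, $b\neq a$ | $a\to b$ | $F(p,b)-F(p,a)$ | move the matched bidder of $p$ to $b$ |
| $\nu(p)=a$ | $a\to0$ | $-F(p,a)$ | unmatch the matched bidder of $p$ |
| $q\notin Z$ | $0\to q$ | $0$ | none |

The last row ensures that $\pi_q$ lies in the range of $f_q$ on $(0,\infty)$. For $q\in Z$ this range is the whole real line.

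The system is solvable if every simple directed cycle has negative length. Performing the operations along such a cycle yields a different assignment of the final set of bidders. Each college on the cycle loses one bidder and gains at most one, and it gains exactly one if it lies in $Z$. The length of the cycle is the change in score. It is nonzero by genericity, and it is not positive by (F4). ∎

The next proof embeds the instance in a larger one where the outcome is forced, a device familiar from axiomatic bargaining [15, 16].

**Lemma 12.** Let $\varphi$ be Pareto-stable, consistent, and Archimedean, and let $f$ satisfy (2). If $I$ is $f$-generic and $\nu=\mathrm{DA}_f(I)$ is full, then $\varphi(I)$ equals or improves on $\nu$.

*Proof.* Take $\theta$ from Lemma 11. For each matched student $p$, with $a=\nu(p)$, and each other college $b$ in the same tier, create an $ab$-student $t=t_{p,b}$. Let $\psi_a(t)$ be slightly smaller than $\psi_a(p)$, and let $\psi_b(t)$ be slightly larger than $\psi_b(p)$, so that $\sigma(t,a)>\max\{0,\sigma(t,b)\}$. Pad $P$ together with these students, using cutoffs $\theta$, and let $\mu$ be the output of $\varphi$. By (1), (2), and Lemma 7, each $t_{p,b}$ gets $\nu(p)$.

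We claim that $\mu(p)=\nu(p)$ for all $p\in P$. By Lemmas 5 and 11, $p$ gets nothing better than $\nu(p)$ and nothing worse. Suppose that he gets a college $b\ne a=\nu(p)$ in the same tier. Exchanging him with $t_{p,b}$ then benefits both $a$ and $b$ and hurts nobody, a contradiction.

Since $\mu$ and $\nu$ are both full, the reduction of the padding to $P$ is exactly $I$. The lemma follows from consistency. ∎

The last step is a truncation and counting argument of the kind used in [1, 3].

**Theorem 2.** Let $\varphi$ be a strategyproof, Pareto-stable, consistent, and Archimedean mechanism.

1. If $|Q|\ge3$, then there is a linear or logarithmic score family $f$ such that $\varphi(I)=\mathrm{DA}_f(I)$ for every $f$-generic oversubscribed instance $I$.
2. If $|Q|\ge2$ and $\varphi$ is scale-invariant, then the same conclusion holds with $\mathrm{DA}_f$ the Nash mechanism.

*Proof.* Take $f$ from Lemma 10. Let $I$ be $f$-generic and oversubscribed, and let $\nu=\mathrm{DA}_f(I)$. There are more students than seats, so some student is unmatched. Deleting him leaves $\nu$ weakly stable, so $\nu$ is full. By Lemma 12, either $\varphi(I)=\nu$, or some student $p$ gets a college $q\succ_p\nu(p)$ under $\varphi$. Assume the latter.

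Let $I'$ be the instance in which $p$ reports that only $q$ is acceptable. Since $\varphi$ is strategyproof, $p$ gets $q$ in $\varphi(I')$. Since $\mathrm{DA}_f$ is strategyproof, $p$ is unmatched in $\nu'=\mathrm{DA}_f(I')$. Thus $\nu'$ is a weakly stable matching of $I$ without $p$, and so it is full.

The instance $I'$ has the same utilities as $I$, so Lemma 12 applies to it. Therefore $\varphi(I')$ matches every student that $\nu'$ matches, and it also matches $p$. This exceeds the number of seats, a contradiction. ∎

### 5.1 Further Discussion

The logarithmic mechanisms rely on each college having a single cutoff. To see this, allow one college $a$ to divide its seats between two *departments*, with each student eligible for one or both. Students do not care about the department, and the utility of $a$ is still the sum over all of its students. A student may occupy, or block with, only a seat for which he is eligible. An instance in which all seats of $a$ lie in one department that is open to everyone is identified with the corresponding ordinary instance. These are additive utilities under a matroid constraint, so they belong to the domain of Kawase and Sato [13].

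**Theorem 3.** Let $\varphi$ be Pareto-stable and consistent on instances with departments, and Archimedean on ordinary instances. Then $\varphi$ is not scale-invariant. If moreover $|Q|\ge3$ and $\varphi$ is strategyproof, then Theorem 2 holds on ordinary instances with a linear family.

*Proof.* It suffices to show that (2) cannot hold for a logarithmic family. Suppose that it does. Fix $b\ne a$, and put $s_j=s_{ab}(j,1)$ for $j=1,2$. Then $s_1\ne s_2$, so we can solve
$$\delta_1+\delta_2=1,\qquad -s_1\delta_1-s_2\delta_2=1.$$

Give five seats to each department and to $b$, and none to the other colleges. For $j=1,2$, take a $\delta_j$-pair for the cutoffs $(j,1)$ and six $a$-fillers of value $j$, all eligible only for department $j$. Add six $b$-fillers of value $1$, eligible for both departments.

As in Lemma 5, the output is full, the four $ab$-students are matched, and each of the three groups of fillers has a matched and an unmatched member. For a student of the $j$th pair, the reduction used in Lemma 5 is an ordinary gadget with cutoffs $(j,1)$. By Lemma 7, he gets the college that he favors. Exchanging the students within each pair respects the departments and gives both $a$ and $b$ a gain close to $1$, a contradiction. ∎

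Theorem 2 does not determine how ties between scores are broken, or how vacancies are treated. There is real freedom in the latter. Consider the weights $\psi_q(p)+1$. A matching that everyone weakly prefers has no smaller size and no smaller total utility, so the last paragraph of the proof of Lemma 1 gives Pareto-optimality. The other three conditions hold as in Theorem 1. This mechanism has the same exchange rates as $\mathrm{DA}_f$ with $f_q(x)=x$. Now take one seat at each of $a$ and $b$, an $ab$-student with point $(5,2)$, and an $a$-filler of value $2.5$. The new mechanism matches both students, while $\mathrm{DA}_f$ matches only the first.

We have also not classified the mechanisms for two colleges that are not scale-invariant. Lemma 9 applies to them, but Lemma 8 does not.

## A Independence of the Conditions

Let $|Q|\ge3$. For each of the four conditions in Theorem 2, we give a mechanism that violates it and satisfies the other three.

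**Pareto-stability.** Use the weights $\psi_q(p)^2$. The other conditions hold as in Theorem 1. Take two seats at each of $a$ and $b$, and four $ab$-students with points $(12,11)$, $(12,11)$, $(4,1)$, and $(20,20)$. The first two have the largest values of $x^2-y^2$, so they get $a$. Exchanging the two classes keeps the utility of $a$ at $24$ and raises that of $b$ from $21$ to $22$.

**The Archimedean property.** Use the weights $N_q\psi_q(p)$, with indeterminates ordered as in Section 3.1. Up to tie-breaking, this is the serial dictatorship of [13]. On any finite set of instances it coincides with a linear mechanism, so the other conditions hold. If $a$ precedes $b$, then a student with $x>\alpha$ gets $a$ in every gadget with cutoffs $(\alpha,\beta)$.

**Consistency.** Use the weights $\psi_q(p)/\sum_{p'\in P}\psi_q(p')$. For fixed utilities this is a linear mechanism, so it is strategyproof and Pareto-stable. In a gadget $(t,u,v)$ with $\psi_b(t)>\beta$, a large enough value of $\psi_a(v)$ sends $t$ to $b$. So the mechanism is Archimedean. By the same observation, a student with point $(4,4)$ gets $b$ in some gadget with cutoffs $(1,3)$ and gets $a$ in some gadget with cutoffs $(2,2)$. By Lemma 4, the mechanism is not consistent.

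**Strategyproofness.** Let $f_q(x)=x$. Let $I$ have one seat at each of $a,b,d$, no other seats, and the following students.

| Student | Preference | $\psi_a$ | $\psi_b$ | $\psi_d$ |
|---|---|---|---|---|
| $t$ | $a\sim b\succ d$ | 10 | 10 | 1 |
| $u$ | $a\succ d\succ b$ | 8 | 2 | 4 |
| $v$ | $d\succ b\succ a$ | 9 | 5 | 2 |
| $p$ | $d\succ a\succ b$ | 1 | 1 | 3 |

The mechanism $\mathrm{DA}_f$ outputs $\nu=\{(t,b),(u,d),(v,a)\}$. The matching $\mu=\{(t,a),(u,d),(v,b)\}$ improves on $\nu$ and is weakly stable. It is Pareto-optimal because $a$ and $d$ have their best students and $b$ has the best remaining one. Change the output at $I$ alone from $\nu$ to $\mu$.

Since $\mu$ improves on $\nu$, consistency can fail only for proper reductions of $I$. If $t$ or $v$ leaves, then preferences over the remaining seats are strict and the restriction of $\mu$ is stable. In this case $\mathrm{DA}_f$ returns the student-optimal stable matching, which equals or improves on the restriction. The reductions to $\{t,v\}$ and $\{t,v,p\}$ reproduce $\mu$. The reduction to $\{t,u,v\}$ gives every student his first tier. So the modified mechanism is consistent, and it remains Pareto-stable and Archimedean.

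It is not strategyproof. If $v$ finds only $b$ acceptable, then he is unmatched when he tells the truth, and he gets $b$ by reporting $d\succ b\succ a$.
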